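# Complete scalarization of a unified vector optimization problem: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Hernández described the exact and approximate solutions of a general vector optimization problem by means of a nonlinear scalarizing function. Their theorem assumes that the preference set has the origin on its boundary and is stable under adding interior points of a solid convex cone. It also assumes one of two additivity conditions; the second is combined with closedness and covers approximate solutions. We give a short, self-contained proof of the whole theorem, using one formula for superlevel sets and one subtraction for each of its two parts. We also show that the additivity and closedness hypotheses are necessary if the conclusions are to hold for every objective function.

**Key words.** vector optimization, complete scalarization, efficiency, approximate efficiency, superlevel set

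**Mathematics subject classification.** 90C26, 90C29

## 1 Introduction

When several criteria are minimized together, the meaning of a solution depends on which changes in the objective count as improvements. Efficiency, weak efficiency and strict efficiency correspond to different choices. Each choice can be recorded as a set $S$, consisting of the changes that are not improvements. A scalarization is called complete when the solution set of the vector problem is exactly a union of solution sets of scalar problems; see Luc [8].

Without convexity, the usual tool is the nonlinear function studied by Pascoletti and Serafini [9] and by Gerth and Weidner [5]. With this function, Flores-Bazán and Hernández obtained complete scalarizations for a general set $S$ in [3, Theorem 4.16], the main result of that paper. Their framework is developed further in [4] and, for cones with possibly empty interior, in [2].

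The proof in [3] has three layers:

- rules for closures, interiors and boundaries of sums with a cone (Lemma 3.2 there, based on [1]);
- a description of three kinds of level sets, taken from [7], and a strict monotonicity property (Lemmas 3.4 and 3.7);
- intermediate results on the scalar solution sets (Theorems 4.2, 4.10 and 4.12, and one implication of Theorem 4.4).

Level sets and monotonicity are also the basic tools in Weidner's treatment of arbitrary domination sets in linear spaces [10]. In abstract form, they are the representing and preserving properties of [11] and [6].

The purpose of this note is to prove [3, Theorem 4.16] directly. The set on which the scalarizing function is at least $r$ is an intersection of translates of $\operatorname{cl}S$. Moreover, each additivity hypothesis says that certain vectors may be subtracted from elements of $S$ without leaving $S$. These two observations suffice. We need no monotonicity lemma and no description of the individual scalar solution sets, and the topological rules shrink to a single inclusion. No result from the literature is used. Remark 4.2 identifies the ingredients that come from earlier work. Our step-by-step comparison is with [3]; we have not examined the proofs in [2, 4, 6].

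Section 2 fixes the problem and the notation. Section 3 proves the superlevel formula. Section 4 contains the theorem and its proof. Section 5, which is not needed for that proof, shows that the hypotheses are necessary.

## 2 Notation and statement of the problem

Let $Y$ be a real topological vector space, $K$ a nonempty set and $f:K\to Y$ a function. This includes the setting of [3], where $Y$ is normed and $K$ lies in a Banach space. For $B\subseteq Y$ we write $\mathcal C(B)=Y\setminus B$, and $\operatorname{int}B$, $\operatorname{cl}B$, $\partial B$ have their usual meanings. Note that $-\mathcal C(-B)=\mathcal C(B)$.

The standing hypothesis of [3] is in force throughout.

**Assumption (A).** $P\subseteq Y$ is a proper convex cone with $\operatorname{int}P\neq\emptyset$, and the set $S\subsetneq Y$ satisfies $0\in\partial S$ and $S+\operatorname{int}P\subseteq S$.

Fix an arbitrary $q\in\operatorname{int}P$. For $\varepsilon\ge0$, the set of approximate solutions of the vector problem is

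$$E_S(\varepsilon q)=\{z\in K:\ f(x)-f(z)+\varepsilon q\in S\quad\forall\,x\in K,\ x\ne z\},$$

and $E_S=E_S(0)$ is the set of exact solutions. For example, $S=\mathcal C(-\operatorname{int}P)$ gives weak efficiency, and $S=\mathcal C(-P)\cup(P\cap(-P))$ gives efficiency. For $g:K\to\mathbb R$ we put

$$E(g,K,\varepsilon)=\{z\in K:\ g(x)\ge g(z)-\varepsilon\quad\forall\,x\in K\},\qquad E(g,K)=E(g,K,0).$$

We shall use Assumption (A) in the form

$$\operatorname{cl}S+\operatorname{int}P\subseteq\operatorname{int}S.\tag{1}$$

Indeed, if $y\in\operatorname{cl}S$ and $p\in\operatorname{int}P$, the neighbourhood $y+p-\operatorname{int}P$ of $y$ meets $S$, so $y+p\in S+\operatorname{int}P\subseteq S$. The left side of (1) is open, and (1) follows. Taking $y=0$ shows in particular that $\operatorname{int}P\subseteq S$.

## 3 The scalarizing function and its superlevel sets

For $\emptyset\ne B\subseteq Y$, the function used in [3] is

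$$\xi_{q,B}(y)=\inf\{t\in\mathbb R:\ y\in tq+B-P\}.$$

Every $w\in Y$ satisfies

$$w+tq=t(q+w/t)\in\operatorname{int}P\quad\text{for all large }t,\tag{2}$$

so $\xi_{q,B}$ never takes the value $+\infty$. For $\emptyset\ne A\subseteq K$ and $a\in K$ we abbreviate

$$g_A=\xi_{q,\,f(A)-\mathcal C(-S)}\circ f,\qquad g_a=g_{\{a\}}.$$

Written out, this reads

$$g_A(x)=\inf\{t\in\mathbb R:\ f(x)-f(a)-tq+p\notin S\ \text{ for some }a\in A,\ p\in P\}.$$

**Lemma 3.1.** *Suppose that Assumption (A) holds. For $\emptyset\neq A\subseteq K$, $x\in K$ and $r\in\mathbb R$,*

$$g_A(x)\ge r\iff f(x)-f(a)-rq\in\operatorname{cl}S\quad\forall\,a\in A.\tag{3}$$

*In particular, each $g_a$ is real-valued and $g_a(a)=0$.*

*Proof.* Put $y_a=f(x)-f(a)-rq$. By definition, $g_A(x)\ge r$ means that

$$y_a+\delta q+P\subseteq S\qquad\forall\,a\in A,\ \forall\,\delta>0.$$

This condition gives $y_a+2\delta q\in S$ for all $\delta>0$, hence $y_a\in\operatorname{cl}S$. Conversely, if every $y_a$ lies in $\operatorname{cl}S$, the condition follows from (1), because $\delta q+P\subseteq\operatorname{int}P$. This proves (3).

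By (2), $f(x)-f(a)+tq\in S$ for large $t$, so $g_a(x)\ge-t>-\infty$. Finally, $g_a(a)\ge r$ means $-rq\in\operatorname{cl}S$. This holds for $r=0$. It fails for $r>0$, since otherwise (1) would give $0\in\operatorname{int}S$. □

## 4 Complete scalarization of exact and approximate solutions

We can now prove [3, Theorem 4.16]. In [3] the direction is called $e$ in the exact formulas and $q$ in the approximate one. Both are arbitrary points of $\operatorname{int}P$, so one letter suffices.

**Theorem 4.1** (Flores-Bazán and Hernández). *Suppose that Assumption (A) holds and $E_S\ne\emptyset$.*

*(a) If $0\in S$ and $S+[\operatorname{cl}(\mathcal C(-S))\setminus\mathcal C(-S)]\subseteq S$, then*

$$E_S=\bigcup_{a\in E_S}E(g_a,K)\subseteq E(g_{E_S},K).$$

*(b) If $S$ is closed and $\mathcal C(-S)+\mathcal C(-S)\subseteq\mathcal C(-S)$, then*

$$E_S=E(g_{E_S},K)=\bigcup_{a\in E_S}E(g_a,K)=\bigcup_{a\in K}E(g_a,K),$$

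$$E_S(\varepsilon q)=\bigcup_{a\in K}E(g_a,K,\varepsilon)\qquad\forall\,\varepsilon>0.$$

*Proof.* The set in brackets in (a) is $-(S\setminus\operatorname{int}S)$. The inclusion in (b) says that a sum $(u-v)+v$ of two vectors outside $S$ lies outside $S$. The two additivity hypotheses are therefore equivalent, respectively, to

$$u\in S,\ \ v\in S\setminus\operatorname{int}S\ \Longrightarrow\ u-v\in S,\tag{4}$$

$$u\in S,\ \ v\notin S\ \Longrightarrow\ u-v\in S.\tag{5}$$

In both parts $0\in S$. Hence $\varepsilon q\in S$ for all $\varepsilon\ge0$, and the restriction $x\ne z$ in the definition of $E_S(\varepsilon q)$ can be dropped.

*Step 1: vector solutions are scalar solutions.* Let $\varepsilon\geq 0$. If $z\in E_S(\varepsilon q)$, then (3) gives $g_z\ge-\varepsilon=g_z(z)-\varepsilon$ on $K$, that is, $z\in E(g_z,K,\varepsilon)$. Likewise (3) gives $g_{E_S}\ge0$ on $K$, while $g_{E_S}(z)\le g_z(z)=0$ for $z\in E_S$. Thus $g_{E_S}$ is real-valued and $E_S\subseteq E(g_{E_S},K)$.

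*Step 2: the converse in (a).* Let $a\in E_S$, $z\in E(g_a,K)$ and $x\in K$. Then

$$u=f(x)-f(a)\in S,\qquad v=f(z)-f(a)\in S.$$

If $v\in\operatorname{int}S$, then $v-rq\in S$ for some $r>0$, and (3) gives $g_a(z)\ge r>g_a(a)$, contrary to the choice of $z$. So (4) applies, and $f(x)-f(z)=u-v\in S$. Hence $z\in E_S$. Together with Step 1, this proves (a).

*Step 3: the converse in (b).* Let $A$ be either $E_S$ or a one-point subset of $K$, so that $g_A$ is real-valued. Let $\varepsilon\ge0$, $z\in E(g_A,K,\varepsilon)$ and $r=g_A(z)$. Fix $x\in K$ and $\delta>0$. We have $g_A(z)<r+\delta$ and $g_A(x)\ge r-\varepsilon$. As $S$ is closed, (3) provides $a\in A$ with

$$v=f(z)-f(a)-(r+\delta)q\notin S,\qquad u=f(x)-f(a)-(r-\varepsilon)q\in S.$$

By (5),

$$f(x)-f(z)+(\varepsilon+\delta)q=u-v\in S.$$

Letting $\delta\downarrow0$ gives $z\in E_S(\varepsilon q)$. Thus $E(g_A,K,\varepsilon)\subseteq E_S(\varepsilon q)$ for each such $A$ and every $\varepsilon\ge0$. Together with Step 1, this proves all the equalities in (b). □

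**Remark 4.2.** Formula (3) is the complementary form of the known description of strict sublevel sets; see [5], [7, Lemma 2.17] and [3, Lemma 3.4(a)]. Step 1 is the standard use of that description. The subtraction that ends Step 2 appears in the proof of [3, Theorem 4.10(b)], where it is reached through Theorem 4.2 of that paper. Step 3 uses the same transitivity that underlies strict monotonicity in [3, Lemma 3.7] and [10, Theorem 4].

The saving comes from stating the level formula one point $a$ at a time, in terms of $S$ itself. The term $f(a)$ then cancels in $u-v$, and the closure, interior and boundary of $f(A)-\mathcal C(-S)-P$ never have to be determined.

## 5 Necessity of the hypotheses

The subtraction rules (4) and (5) are forced by the conclusions of the theorem.

**Proposition 5.1.** *Suppose that Assumption (A) holds. Consider all problems $(K,f)$ in which $K$ has at most three points and $E_S\ne\emptyset$.*

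*(a) If $0\in S$ and the equality in Theorem 4.1(a) holds for all these problems, then (4) holds.*

*(b) If the equalities in Theorem 4.1(b) hold for all these problems, then $S$ is closed and (5) holds.*

*Proof.* We take $K\subseteq Y$ and let $f$ be the inclusion map.

(a): Let $u\in S$, $v\in S\setminus\operatorname{int}S$ and $K=\{0,u,v\}$. Then $0\in E_S$, and $g_0\ge0$ by (3). By (1), $v-rq\notin\operatorname{cl}S$ for every $r>0$, so $g_0(v)=0$. Hence $v\in E(g_0,K)\subseteq E_S$. This gives $u-v\in S$ when $u\ne v$, and the case $u=v$ follows from $0\in S$.

(b): Let $b\in\operatorname{cl}S$. By (2), choose $\varepsilon>0$ such that $w=b-\varepsilon q\in-\operatorname{int}P$, and put $K=\{0,w\}$. By (1), $-w\in\operatorname{int}S$, so $w\ne0$ and $w\in E_S$. By (3), $g_0(w)\ge-\varepsilon$, whence $0\in E(g_0,K,\varepsilon)\subseteq E_S(\varepsilon q)$. This says that $b=w+\varepsilon q\in S$. So $S$ is closed. In particular $0\in S$, and (4) holds by part (a).

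Now let $u\in S$ and $v\notin S$. Lemma 3.1, applied with $K=\{0,v\}$, gives a real number $r=g_0(v)$ such that $v-tq\in S$ exactly when $t\le r$. Therefore $r<0$ and $v-rq\in S\setminus\operatorname{int}S$. By (4),

$$u-v=[u-(v-rq)]+(-r)q\in S+\operatorname{int}P\subseteq S.\qquad\square$$
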